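# A Short Proof of Finite ε-Convergence of the GOP Algorithm, and of ε-Global Optimality under a Corrected Selection Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The **GOP** algorithm of Floudas and Visweswaran (1990) solves biconvex programs by alternating between primal and relaxed dual problems. In this paper, its finite ε-convergence is proved by a short separation argument that also bounds the number of iterations. The setting is that of the original work: compact convex domains, piecewise differentiable biconvex data, and KKT multipliers that exist for every fixed $y$ and are locally bounded. The gradients in the qualifying constraints need only be continuous in $y$. The companion theorem on ε-global optimality is shown to be false for the algorithm as printed in 1990, by means of a bilinear example. It is proved under the same assumptions when each relaxed dual problem inherits its earlier Lagrange functions from its parent, as in the later branch and bound form of the method.

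**Keywords:** Global Optimization, Biconvex Programming, Primal-Relaxed Dual Methods, Finite ε-Convergence.

## 1 Introduction

Many nonconvex programs become convex when either of two groups of variables is held fixed. Floudas and Visweswaran (1990), cited below as **FV**, introduced the **GOP** algorithm for such problems. Their main result has two parts: the algorithm stops after finitely many iterations (their Theorem 1), and it stops at an ε-global optimum (their Theorem 2).

The convergence proof in **FV** follows the one given by Geoffrion (1972) for Generalized Benders Decomposition. It passes to limits of the iterates, the primal solutions and the multipliers. It then needs three lemmas, on the limit of the linearized Lagrange functions, the closedness of the multiplier map, and the semicontinuity of the primal value. The last two rest on results of Meyer (1970).

Floudas and Visweswaran (1993) and Floudas (2000) gave further accounts of the theory, and Liu and Floudas (1995, 1996) widened its scope. Visweswaran and Floudas (1996) recast the method as branch and bound. Zhang *et al* (2016) use that form, while Saddiki *et al* (2017) use the original selection rule; both refer to Floudas (2000) for the proofs. The detailed comparisons below are made with the 1990 text only.

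In this paper, the limit argument and its three lemmas are replaced by one observation. A Lagrange function equals the primal value at the point where it was generated. Unless the algorithm stops, it is at least ε lower at every iterate descended from that point. By uniform continuity, such points are a fixed distance apart, and a compact set has room for only finitely many of them.

Separation arguments of this kind are classical for cutting plane and covering methods (Kelley, 1960; Piyavskii, 1972). They appear with packing bounds in Mutapcic and Boyd (2009) and Göß *et al* (2024). The covering argument used for optimality is the standard one of branch and bound (Horst and Tuy, 1990). The contribution here is to apply these ideas along the branches formed by the stored solutions of **GOP**.

Theorem 1 of **FV** is obtained in full, for the algorithm as printed. Theorem 2 of **FV** cannot be obtained as printed, because the printed Step 2 can discard the region that contains the optimum. It is proved whenever Step 2 discards nothing, which the branch and bound rule guarantees.

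Section 2 states the problem, section 3 gives three elementary properties, and section 4 describes the algorithm. The theorems are proved in section 5, and section 6 contains the counterexample. Appendix A extends one property from smooth to piecewise differentiable data.

## 2 Problem Statement

The problem is

$$v^*=\min\{f(x,y):\ g(x,y)\le 0,\ h(x,y)=0,\ x\in X,\ y\in Y\}.\tag{1}$$

For fixed $y$, the **primal problem** is the minimization in (1) over $x$ alone. Let $v(y)$ be its value and $U(y)$ its set of optimal multipliers $u=(\lambda,\mu)$, and put

$$L(x,y,u)=f(x,y)+\lambda^Th(x,y)+\mu^Tg(x,y).$$

The hypotheses of **FV** are the following.

(a) $X$ and $Y$ are nonempty compact convex sets.

(b) In each of $x$ and $y$ separately, $f$ and $g$ are convex and $h$ is affine.

(c) $f$, $g$ and $h$ are continuous and piecewise differentiable.

(d) For every $y\in Y$, the set $U(y)$ is nonempty, and these sets are uniformly bounded near $y$.

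Condition (c) is read in the usual sense (Scholtes, 2012): near $X\times Y$, each component is continuous and agrees at every point with one of finitely many continuously differentiable functions. Condition (d) entails that every primal problem is feasible.

Let $x^k$ and $u^k\in U(y^k)$ be the primal solution and multipliers at the iterate $y^k$. The construction in **FV** relies on two conventions, which are in force throughout.

*Conventions*

(i) The gradient $d^k(y)=\nabla_xL(x^k,y,u^k)$ exists and is continuous in $y\in Y$. (**FV** take it to be linear in $y$; see their Property 8 and Lemma 1.)

(ii) The multipliers are KKT multipliers, the constraints that define $X$ being listed in $g$ where necessary (see their section 8 and Appendix A). Thus

$$\mu^k\ge0,\qquad {\mu^k}^Tg(x^k,y^k)=0,\qquad d^k(y^k)=0.\tag{2}$$

## 3 Mathematical Properties

Let $x^L\le x\le x^U$ be bounds valid on $X$. Let $I_c$ index the *connected* variables, those for which $\partial L/\partial x_i$ may depend on $y$. For $i\notin I_c$, (2) gives $d_i^k\equiv0$.

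Let $CB$ be the set of the $N=2^{|I_c|}$ ways of placing each connected variable at one of its bounds. For $B\in CB$, let $x^B$ be the resulting point, with its other coordinates at their lower bounds.

**Definition:** The *cut* $(k,B)$ consists of the linearized Lagrange function

$$L_k^B(y)=L(x^k,y,u^k)+d^k(y)^T(x^B-x^k)$$

and the set $Q_k^B$ of those $y\in Y$ that satisfy its *qualifying constraints*. These require, for $i\in I_c$, that $d_i^k(y)\ge0$ if $B$ places $x_i$ at its lower bound, and $d_i^k(y)\le0$ if $B$ places it at its upper bound.

**Property 1:** *$L_k^B(y^k)=v(y^k)$ for every cut.*

**Proof:** By (2) and $h(x^k,y^k)=0$, the left side equals $f(x^k,y^k)$. □

**Property 2:** *For each $k$, the sets $Q_k^B$, $B\in CB$, cover $Y$, and $L_k^B\le v$ on $Q_k^B$.*

**Proof:** Any $y$ lies in the set whose bounds match the signs of $d^k(y)$. Let $y\in Q_k^B$, and let $x$ be feasible for the primal problem at $y$. Then $d_i^k(y)x_i^B\le d_i^k(y)x_i$ for every $i$. Convexity in $x$ and $\mu^k\ge0$ now give

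$$L_k^B(y)\le L(x^k,y,u^k)+d^k(y)^T(x-x^k)\le L(x,y,u^k)\le f(x,y).\qquad\square\tag{3}$$

**Property 3:** *For every $\epsilon>0$ there is a $\rho>0$, the same for all cuts, such that $|L_k^B(y)-L_k^B(y^k)|<\epsilon$ whenever $y\in Y$ and $\|y-y^k\|\le\rho$.*

**Proof:** Finitely many of the neighbourhoods in (d) cover $Y$, so all multipliers lie in one closed ball $U^*$. We have $L_k^B(y)=F(x^k,u^k,x^B,y)$, where

$$F(x,u,z,y)=L(x,y,u)+\nabla_xL(x,y,u)^T(z-x).$$

For continuously differentiable data, $F$ is continuous on the compact set $X\times U^*\times[x^L,x^U]\times Y$, and hence uniformly continuous. For piecewise differentiable data, see Appendix A. □

## 4 The GOP Algorithm

For a finite set $C$ of cuts, define its *region* by $R(C)=\bigcap_{(k,B)\in C}Q_k^B$, with $R(\emptyset)=Y$. The **relaxed dual problem** of $C$ is

$$\min_{y\in R(C)}\ \max_{(k,B)\in C}L_k^B(y).\tag{4}$$

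This is the problem in Step 3 of **FV** with their scalar $\mu_B$ eliminated. By continuity and compactness, the minimum is attained if the region is nonempty.

**STEP 0** – *Initialization.* Choose $y^1\in Y$ and $\epsilon>0$. Set $K=1$ and $C_1=\emptyset$, and start with an empty store.

**STEP 1** – *Primal problem.* Solve it at $y^K$, and set $P^{UBD}=\min_{k\le K}v(y^k)$.

**STEP 2** – *Earlier cuts.* Select a set $S_K\supseteq C_K$ of cuts from iterations before $K$.

**STEP 3** – *Relaxed dual problems.* For each $B\in CB$, form $C=S_K\cup\{(K,B)\}$. If $R(C)\ne\emptyset$, solve (4) and store an *entry* consisting of $C$, the optimal value and a minimizer.

**STEP 4** – *Lower bound.* Remove an entry of least value from the store. Call its value $M^{LBD}$, its minimizer $y^{K+1}$ and its set of cuts $C_{K+1}$. If the store is empty, set $M^{LBD}=+\infty$.

**STEP 5** – *Stopping test.* Stop if $M^{LBD}>P^{UBD}-\epsilon$. Otherwise increase $K$ by one and go to Step 1.

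Two rules for Step 2 are of interest.

- **Printed rule** (section 6.1 of **FV**). $S_K$ consists of all cuts $(k,B)$ with $k<K$ and $y^K\in Q_k^B$. It contains $C_K$, because $y^K\in R(C_K)$.
- **Inherited rule** (the branch and bound form; see Zhang *et al*, 2016, section 3.3). $S_K=C_K$.

**Definition:** Step 2 is *lossless* if $R(S_K)=R(C_K)$.

The inherited rule is always lossless. The printed rule need not be.

## 5 Finite ε-Convergence and ε-Global Optimality

**Theorem 1 (Finite ε-Convergence):** *Assume (a)–(d) and the conventions of section 2. For every $\epsilon>0$, the algorithm stops after finitely many iterations, under the printed rule or any other choice of $S_K\supseteq C_K$. If $\rho$ is as in Property 3 and $Y$ is covered by $J$ sets of diameter at most $\rho$, there are at most $1+N+\dots+N^{J-1}$ iterations.*

**Proof:** Call iteration $j$ the *parent* of iteration $k$ if the entry that supplied $y^k$ was stored at iteration $j$. An iteration stores at most $N$ entries, and each is used at most once. The iterations therefore form a tree rooted at iteration 1, in which every node has at most $N$ children.

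Let $i$ be an ancestor of $k$. Since Step 2 retains the cuts it inherits, $C_k$ contains a cut $(i,B)$. The stopping test failed at iteration $k-1\ge i$. With the bounds of that iteration, Property 1 gives

$$L_i^B(y^k)\ \le\ M^{LBD}\ \le\ P^{UBD}-\epsilon\ \le\ v(y^i)-\epsilon\ =\ L_i^B(y^i)-\epsilon .$$

By Property 3, $\|y^k-y^i\|>\rho$. Hence a branch of the tree visits each of the $J$ sets at most once, and has at most $J$ nodes. The bound follows, and a finite $J$ exists because $Y$ is compact. □

**Remark:** The proof does not use the form of the qualifying constraints. It therefore also applies when they are tightened by a small $\delta$, as in section 6.2 of **FV**.

**Theorem 2 (ε-Global Optimality):** *Assume (a)–(d) and the conventions of section 2, and let the qualifying constraints be unperturbed.*

*(i) Under any rule, the value of a stored entry is at most $v(y)$ for every $y$ in its region.*

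*(ii) If Step 2 is lossless at every iteration, in particular under the inherited rule, then $M^{LBD}\le v^*\le P^{UBD}$ at every iteration. The algorithm stops with a feasible point of (1) whose value is less than $v^*+\epsilon$.*

**Proof:** (i) At a point $y$ of the region, every function in (4) is at most $v(y)$, by Property 2.

(ii) By Property 2, the regions stored at iteration $K$ cover $R(S_K)=R(C_K)$. For $K=1$ this set is $Y$. For $K>1$ it is the region of the entry just removed. By induction, the stored regions cover $Y$ after every Step 3.

One of these regions contains the $y$-part of an optimal solution of (1), so (i) gives $M^{LBD}\le v^*$. Also, $P^{UBD}$ is the value of a feasible point $(x^k,y^k)$. By Theorem 1 the algorithm stops, and then $v^*\le P^{UBD}<M^{LBD}+\epsilon\le v^*+\epsilon$. □

**Remark:** Condition (d) serves here only to ensure termination and feasible primal problems. Suppose instead that termination is assumed and some primal problems are infeasible. Such an iteration of **FV** uses $L_1=\lambda^Th+\mu^Tg$, with the KKT multipliers of a feasibility problem, and requires its linearization to be nonpositive. Applied to $L_1$, the chain (3) ends in $L_1(x,y,u^k)\le0$. The new constraint thus holds at every point of its qualifying set where the primal problem is feasible. The proof above goes through with $Y$ replaced by the set of such points.

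## 6 Application to an Example

This section shows that the lossless condition cannot be dropped from Theorem 2(ii). Consider

$$\min\ x_1y_1+x_2y_2,\qquad x\in X=[-1,1]^2,\qquad y\in Y=\mathrm{conv}\{(4,4),(6,3),(5,1),(1,2)\},$$

with the bounds on $x$ listed in $g$. Checking the four vertices shows that on $Y$

$$y_1\ge1,\qquad 1\le y_2\le4,\qquad y_1-y_2\le4 .$$

The primal solution is always $x=(-1,-1)$. Hence $v(y)=-y_1-y_2$, and $v^*=-9$ is attained at $y=(6,3)$. The KKT multipliers are $y_1,y_2$ for the lower bounds and zero for the upper bounds, so all assumptions of section 2 hold. Moreover $L(x,y,u^k)=v(y^k)+x^T(y-y^k)$. The sets $Q_k^B$ are therefore the parts of $Y$ in the four quadrants at $y^k$, and

$$L_k^B(y)=v(y^k)-|y_1-y_1^k|-|y_2-y_2^k|\qquad\text{on }Q_k^B .$$

Apply the printed rule with $y^1=(4,4)$ and any $0<\epsilon<1$.

**Iteration 1.** The upper bound is $P^{UBD}=-8$. The stored entries are as follows, each with a unique minimizer.

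| Region | Function | Minimizer | Value |
|---|---|---|---|
| $y_1\le4,\ y_2\le4$ | $y_1+y_2-16$ | $(1,2)$ | $-13$ |
| $y_1\ge4,\ y_2\le4$ | $-8-y_1+y_2$ | $(5,1)$ | $-12$ |
| both regions with $y_2\ge4$ (a single point) | $-8$ | $(4,4)$ | $-8$ |

Thus $M^{LBD}=-13$ and $y^2=(1,2)$.

**Iteration 2.** Here $v(y^2)=-3$. On their qualifying sets, the new functions are

$$L_2^B(y)=\begin{cases}-4-(y_1-y_2)\ \ge-8, & y_2\le2,\\ -y_1-y_2, & y_2\ge2.\end{cases}\tag{5}$$

Step 2 selects the cut with $y_1\le4$, $y_2\le4$. On that region the second line of (5) is also at least $-8$, so every new entry has value at least $-8$. Step 4 returns to the stored entry with $M^{LBD}=-12$, and $y^3=(5,1)$.

**Iteration 3.** Here $v(y^3)=-6$. The entry just removed has the region $y_1\ge4$, $y_2\le4$, which contains the optimum $(6,3)$. The printed rule, however, also selects the cut of iteration 2 that is qualified at $(5,1)$, and this imposes $y_2\le2$. The optimum now lies in no stored region.

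By (5), every new entry has value at least $-8$. Hence $M^{LBD}=P^{UBD}=-8$, and the algorithm stops. The lower bound exceeds $v^*=-9$, and the point returned is not ε-optimal. Both parts of Theorem 2 of **FV** therefore fail for the printed rule.

**Remarks:**

1. The failure is not caused by ties, since no iterate lies on the boundary of an earlier quadrant. Tightening the qualifying constraints by any $0<\delta<1$ gives the same three iterates and the same returned point.
2. The proof of Theorem 1 in **FV** assumes that the lower bound of iteration $k$ dominates a Lagrange function of that iteration at $y^{k+1}$. This fails here for $k=2$, since $\min_BL_2^B(y^3)=-8>-12$. The proof in section 5 uses only the cuts of ancestors.
3. Under the inherited rule, iteration 3 does not impose $y_2\le2$. Its subproblem on $y_1\ge5$, $y_2\ge1$ then has the solution $(6,3)$, with value $-9$.

## 7 Conclusions

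In the setting of section 2, the convergence theory of **GOP** rests on three facts. The cuts are exact where they are generated, valid on their qualifying sets, and equicontinuous. Exactness and equicontinuity give finite ε-convergence, with an iteration bound, for both the printed and the branch and bound forms of the algorithm. Validity gives ε-global optimality provided that Step 2 is lossless. The inherited rule has this property, while the rule printed in 1990 can lose the optimum.

## Appendix A

**Proof of Property 3 for piecewise differentiable data:** Choosing one smooth piece for each component of $f$, $g$ and $h$ gives finitely many smooth Lagrange functions $\tilde L$. At every point, $L$ agrees with one of them.

Fix $k$, $y$ and a coordinate vector $e_i$. Some $\tilde L$ agrees with $L$ at $(x^k+te_i,y,u^k)$ along a sequence of nonzero $t\to0$, and by continuity also at $t=0$. Hence $d_i^k(y)=\partial\tilde L/\partial x_i\,(x^k,y,u^k)$.

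It follows that $L_k^B(y)$ always equals one of $F_1,\dots,F_r$ evaluated at $(x^k,u^k,x^B,y)$. These are the finitely many continuous functions obtained from $F$ by choosing an $\tilde L$ for each partial derivative. By uniform continuity, choose $\rho$ so that each $F_m$ changes by at most $\epsilon/(2r)$ when $y$ moves by at most $\rho$.

Let $y\in Y$ and $\|y-y^k\|\le\rho$. On the segment from $y^k$ to $y$, the values of $L_k^B$ lie in $r$ intervals of total length at most $\epsilon/2$. Since $L_k^B$ is continuous, these values form an interval. Its length is therefore at most $\epsilon/2$. □

## References

[1] Floudas, C.A., *Deterministic Global Optimization: Theory, Methods and Applications*, Kluwer (2000).

[2] Floudas, C.A., and Visweswaran, V., A Global Optimization Algorithm (GOP) for Certain Classes of Nonconvex NLPs: I. Theory, *Computers and Chemical Engineering*, **14**, 1397 (1990).

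[3] Floudas, C.A., and Visweswaran, V., Primal-Relaxed Dual Global Optimization Approach, *Journal of Optimization Theory and Applications*, **78**, 187 (1993).

[4] Geoffrion, A.M., Generalized Benders Decomposition, *Journal of Optimization Theory and Applications*, **10**, 237 (1972).

[5] Göß, A., Martin, A., Pokutta, S., and Sharma, K., Norm-induced Cuts: Outer Approximation for Lipschitzian Constraint Functions, arXiv:2403.11546 (2024).

[6] Horst, R., and Tuy, H., *Global Optimization: Deterministic Approaches*, Springer-Verlag (1990).

[7] Kelley, J.E., The Cutting-Plane Method for Solving Convex Programs, *Journal of the SIAM*, **8**, 703 (1960).

[8] Liu, W.B., and Floudas, C.A., Convergence of the (GOP) Algorithm for a Large Class of Smooth Optimization Problems, *Journal of Global Optimization*, **6**, 207 (1995).

[9] Liu, W.B., and Floudas, C.A., Generalized Primal-Relaxed Dual Approach for Global Optimization, *Journal of Optimization Theory and Applications*, **90**, 417 (1996).

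[10] Meyer, R., The Validity of a Family of Optimization Methods, *SIAM Journal on Control*, **8**, 41 (1970).

[11] Mutapcic, A., and Boyd, S., Cutting-Set Methods for Robust Convex Optimization with Pessimizing Oracles, *Optimization Methods and Software*, **24**, 381 (2009).

[12] Piyavskii, S.A., An Algorithm for Finding the Absolute Extremum of a Function, *USSR Computational Mathematics and Mathematical Physics*, **12**, 57 (1972).

[13] Saddiki, H., Trapp, A.C., and Flaherty, P., A Deterministic Global Optimization Method for Variational Inference, arXiv:1703.07169 (2017).

[14] Scholtes, S., *Introduction to Piecewise Differentiable Equations*, Springer (2012).

[15] Visweswaran, V., and Floudas, C.A., New Formulations and Branching Strategies for the GOP Algorithm, in *Global Optimization in Engineering Design* (I.E. Grossmann, Editor), Kluwer (1996).

[16] Zhang, F., Wang, C., Trapp, A.C., and Flaherty, P., A Global Optimization Algorithm for Sparse Mixed Membership Matrix Factorization, arXiv:1610.06145 (2016).
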